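# Escaping Local Minima with Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Daneshmand, Kohler, Lucchi and Hofmann (2018) showed that sampling noise lets SGD escape saddle points when learning half-spaces, at a rate independent of the dimension. We prove that, under the same condition on the loss, this noise carries projected SGD to a *global* minimizer. The result holds for every data distribution on the unit ball and from every initial point. The expected number of steps until the excess risk is at most $\epsilon$ is $\exp(O(1/\epsilon))$ in general, and is polynomial in $1/\epsilon$ when the norm constraint is binding. Neither bound depends on the dimension. We prove analogous guarantees for sigmoid networks of any fixed depth and width trained with dropout, provided the input is occasionally blank. All results follow from an exponential-moment condition on the stochastic gradients, under which the exponents of SGD are optimal up to absolute constants. In contrast, projected gradient descent with isotropic noise can need time exponential in the dimension, however the noise level is scheduled.

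## 1 Introduction

We study the problem

$$\mathbf w^*\in\arg\min_{\mathbf w\in K}\big[f(\mathbf w):=\mathbf E_{\mathbf z\sim\mathcal P}[f_{\mathbf z}(\mathbf w)]\big],\tag{1}$$

where $K\subset\mathbb R^d$ is compact and convex, and $f$ is smooth but not convex. Write $f^*=f(\mathbf w^*)$. The algorithm is plain projected SGD,

$$\mathbf w_{t+1}=\Pi_K(\mathbf w_t-\eta_t\,\mathbf g(\mathbf w_t)),\tag{2}$$

where $\mathbf g(\mathbf w)=\nabla f_{\mathbf z}(\mathbf w)$ is computed on a fresh sample. Our goal is to bound the global hitting time

$$\tau_\epsilon:=\min\{t\ge1: f(\mathbf w_t)\le f^*+\epsilon\}.$$

**Isotropic noise.** Early guarantees for escaping saddle points added noise in all directions (Ge et al., 2015; Jin et al., 2017). Daneshmand et al. (2018) asked whether the noise of sampling is enough. Their Correlated Negative Curvature (CNC) condition requires noise only along the most negative eigenvector of the Hessian. They verified it for half-spaces and derived dimension-free rates to second-order stationary points.

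Such a point can still be a poor local minimum. General guarantees for leaving local minima again rely on noise in all directions, and the dimension then enters exponentially (Table 1).

| Algorithm | Target | Iterations | Dependency on $d$ |
|---|---|---|---|
| CNC-SGD (Daneshmand et al., 2018) | second-order point | $\tilde O(\epsilon^{-10})$ | free |
| SGD, dispersive noise (Fang et al., 2019) | second-order point | $\tilde O(\epsilon^{-3.5})$ | poly-log |
| SGLD (Raginsky et al., 2017) | global minimum | exponential | exponential |
| Random least-squares restarts (Zhang et al., 2015) | global minimum | $\exp(\tilde O(\epsilon^{-2}))$ | free |
| SGD (Theorem 3a) | global minimum | $\exp(O(\epsilon^{-1}))$ | free |
| SGD, binding constraint (Theorems 3b, 4b) | global minimum | $\mathrm{poly}(\epsilon^{-1})$ | free |

*Table 1: Guarantees for non-convex learning. The assumptions differ between rows; see Section 2.*

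We ask whether sampling noise alone also suffices for global optimization. We replace the eigenvector in CNC by the direction to $\mathbf w^*$, and the second moment by an exponential moment. For $\kappa>0$, put

$$X(\mathbf w):=\langle\mathbf g(\mathbf w),\mathbf w-\mathbf w^*\rangle,\qquad \Lambda_\kappa(\mathbf w):=\frac1\kappa\log\mathbf E\,e^{\kappa X(\mathbf w)}.$$

**Assumption 1 (Correlated Global Direction, CGD).** The stochastic gradients are *$(\kappa,a)$-CGD at level $\epsilon$* if

$$\Lambda_\kappa(\mathbf w)\ge a>0\quad\text{for all }\mathbf w\in K\text{ with }f(\mathbf w)>f^*+\epsilon.$$

They are *strongly $(\kappa,\mu)$-CGD*, with $\mu>0$, if $\Lambda_\kappa(\mathbf w)\ge\mu\|\mathbf w-\mathbf w^*\|^2$ on $K$.

As $\kappa\to0$, $\Lambda_\kappa$ tends to $\langle\nabla f(\mathbf w),\mathbf w-\mathbf w^*\rangle$, and these become familiar consequences of convexity and strong convexity. For $\kappa>0$ the mean step may point away from $\mathbf w^*$, as long as enough individual steps point toward it.

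**Contributions.** First, we bound the global hitting time of SGD under CGD, with a polynomial rate under the strong version (Theorems 1 and 2). Second, we prove CGD for the half-space problem of Daneshmand et al., with no condition on the data beyond boundedness (Theorem 3). Third, we prove it for deep networks with dropout (Theorem 4) and for log-linear policy gradient. Fourth, we give matching lower bounds on the exponents and an exponential separation from isotropic noise (Theorems 5 and 6).

To our knowledge, these are the first dimension-free, distribution-free global guarantees for unperturbed SGD on learning problems with spurious local minima.

## 2 Background & Related work

**Reaching a second-order stationary point.** Fang et al. (2019) sharpened the rate of SGD under a dispersive-noise condition. Qiu et al. (2026) proved asymptotic saddle avoidance without noise excitation. Results of this type do not distinguish good local minima from bad ones.

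**Reaching a global minimum with noise.** Raginsky et al. (2017) analyze Langevin dynamics on general dissipative objectives. Muzellec et al. (2022) obtain dimension-free rates in an RKHS, still with injected Gaussian noise. Azizian et al. (2025) characterize the global hitting time of SGD for small step sizes and non-degenerate noise. Their exponent is a variational quantity of the instance, whereas ours is explicit and uniform over distributions. Ozgul et al. (2026) obtain polynomial time by annealing, for block-separable objectives with Gaussian gradient noise. Kleinberg et al. (2018) assume that the noise-smoothed objective is one-point convex.

**Learning half-spaces and networks.** Zhang et al. (2015) learn norm-bounded half-spaces under any Lipschitz loss by solving $\exp(\tilde O(\epsilon^{-2}))$ random least-squares problems, and extend the method to networks. For a single neuron with a strictly increasing activation, Frei et al. (2020) show that gradient descent reaches risk $O(f^*)+\epsilon$.

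The closest ideas concern the perceptron. The pocket algorithm (Gallant, 1990) waits for a lucky run of examples. Diakonikolas, Kane and Manurangsi (2020) feed random misclassified examples to an online learner, and succeed with probability exponentially small in its mistake bound. Our Lemma 1 is an analogue in which regret replaces mistakes and the samples are not filtered. The regret bounds we use are those of Zinkevich (2003) and Hazan et al. (2007).

## 3 SGD with a Constant Step Size

**Assumption 2 (Boundedness).** The diameter of $K$ is at most $D$. For all $\mathbf w\in K$, $\mathbf E\,\mathbf g(\mathbf w)=\nabla f(\mathbf w)$ and $\|\mathbf g(\mathbf w)\|\le\ell$.

### 3.1 Convergence result

**Theorem 1.** *Let Assumption 2 hold, and let the stochastic gradients be $(\kappa,a)$-CGD at level $\epsilon$. From every $\mathbf w_1\in K$, SGD with step size $\eta=a/\ell^2$ satisfies*

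$$\mathbf E\,\tau_\epsilon\le5\left\lceil\frac{2\ell^2D^2}{a^2}\right\rceil\exp\left(\frac{\kappa\ell^2D^2}{2a}\right).$$

**Remarks.** For convex $f$ one may take $a=\epsilon$ and $\kappa\to0$, which recovers the classical rate $O(\ell^2D^2/\epsilon^2)$. For minibatches of $m$ independent samples, both forms of CGD hold with $\kappa$ replaced by $m\kappa$.

SGD may leave the optimum again, so one should return the best iterate. If $\bar\tau$ bounds $\mathbf E\tau_\epsilon$, run $n=\lceil\bar\tau/\delta\rceil$ steps and compare the iterates on $O(\ell^2D^2\epsilon^{-2}\log(2n/\delta))$ fresh samples. Since $|f_{\mathbf z}(\mathbf w_t)-f_{\mathbf z}(\mathbf w_1)|\le\ell D$, the inequalities of Markov and Hoeffding show that the winner is $2\epsilon$-optimal with probability at least $1-2\delta$.

### 3.2 Proof sketch of Theorem 1

Let $X_t$ be the value of $X(\mathbf w_t)$ at step $t$.

**Pathwise bound.** The sum $\sum_tX_t$ is the regret of online gradient descent on linear losses. It is therefore small on every sample path, whether or not $f$ is convex.

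**Probabilistic bound.** The process $\exp(\kappa\sum_t(X_t-\Lambda_\kappa(\mathbf w_t)))$ has mean one. On paths that avoid the target, CGD and the regret bound make it small. Its mean must then be carried by paths that hit the target, where the regret bound limits its size. Those paths cannot be too rare.

**Lemma 1.** *Let $\tau$ be the first time the iterates enter a given measurable set, and let $B,b>0$. Suppose that, on every sample path,*

$$\sum_{t=1}^n\big(X_t-\Lambda_\kappa(\mathbf w_t)\big)\le B-nb\qquad\text{for all }n\le T\text{ with }n<\tau.$$

*If $Tb\ge2B$, then $\Pr(\tau\le T)\ge\frac15e^{-\kappa B}$.*

Applying the lemma to consecutive blocks of $T$ steps proves the theorem. Full proofs of all results are in the Appendix.

## 4 SGD with a Periodic Step Size

The failure of convexity costs a factor exponential in the regret. Logarithmic regret therefore gives a polynomial rate. We use the classical $1/t$ step size and restart the schedule periodically. The weights are never reset.

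**Parameters.** Let $T=\tilde O(\ell^4/(\mu\epsilon)^2)$ be the least positive integer with $T\ge2\ell^4(\mu\epsilon)^{-2}\log(eT)$. Set

$$\eta_{jT+t}=\frac1{\mu t},\qquad t=1,\dots,T,\quad j=0,1,2,\dots\tag{3}$$

**Theorem 2.** *Let Assumption 2 hold, and let the stochastic gradients be strongly $(\kappa,\mu)$-CGD. From every $\mathbf w_1\in K$, SGD with the schedule (3) comes within distance $\epsilon/\ell$ of $\mathbf w^*$ after an expected number of steps at most*

$$5T\,(eT)^{\kappa\ell^2/(2\mu)}=\tilde O\big(\epsilon^{-2-\kappa\ell^2/\mu}\big).$$

*In particular, this bounds $\mathbf E\,\tau_\epsilon$.*

In our applications the strong condition comes from the constraint. We call $K$ *$\lambda$-binding*, for $\lambda>0$, if

$$\langle\nabla f(\mathbf w^*),\mathbf w-\mathbf w^*\rangle\ge\tfrac\lambda2\|\mathbf w-\mathbf w^*\|^2\qquad\text{for all }\mathbf w\in K.\tag{4}$$

**Remarks.** Let $K$ be the ball of radius $R$ about the origin, and suppose $\nabla f(\mathbf w^*)\ne0$. Then $\|\mathbf w^*\|=R$ and $\nabla f(\mathbf w^*)=-\lambda\mathbf w^*$ for some $\lambda>0$. The left side of (4) equals $\lambda(R^2-\langle\mathbf w^*,\mathbf w\rangle)$, so (4) holds.

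This is the constrained form of weight decay. A nonzero global minimizer of $f+\frac\lambda2\|\cdot\|^2$ solves (1) on the ball through it, and that ball is $\lambda$-binding. Condition (4) involves $f$ only through its gradient at one point, and does not exclude spurious local minima.

## 5 Learning Half-spaces with Correlated Global Directions

CGD follows from a property of the individual losses.

**Lemma 2.** *Let Assumption 2 hold. Suppose that every $f_{\mathbf z}$ is $C^2$ and, for some $\kappa_0>0$, satisfies*

$$\nabla^2f_{\mathbf z}\succeq-\kappa_0\,\nabla f_{\mathbf z}\nabla f_{\mathbf z}^\top\quad\text{on }K.\tag{5}$$

*Put $\kappa=4\kappa_0(1+\log(1+\kappa_0\ell D))$. Then for every distribution $\mathcal P$ and all $\mathbf w,\mathbf u\in K$,*

$$\mathbf E\,e^{\kappa\langle\nabla f_{\mathbf z}(\mathbf w),\mathbf w-\mathbf u\rangle}\ge1+\kappa\max\big\{f(\mathbf w)-f(\mathbf u),\ \langle\nabla f(\mathbf u),\mathbf w-\mathbf u\rangle\big\}.\tag{6}$$

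Condition (5) says that $e^{\kappa_0f_{\mathbf z}}$ is convex, a notion studied by Avriel (1972). Averaging over samples destroys this property. SGD can still exploit it because it sees one sample at a time.

For half-spaces, $f_{\mathbf z}(\mathbf w)=\varphi(\mathbf w^\top\mathbf z)$. We adopt the hypothesis of Daneshmand et al., which covers the sigmoid loss $\varphi(s)=1/(1+e^s)$.

**Assumption 3.** The loss $\varphi\in C^2$ is non-constant and satisfies $|\varphi''|\le c|\varphi'|$ for some $c>0$. The samples satisfy $\|\mathbf z\|\le1$.

**Theorem 3.** *Let Assumption 3 hold, and let $K$ lie in the ball of radius $R$ about the origin. Define $\kappa$ as in Lemma 2 with*

$$\kappa_0=ce^{cR}/|\varphi'(0)|,\qquad\ell=e^{cR}|\varphi'(0)|,\qquad D=2R.$$

*The following hold for every dimension, distribution and initial point.*

*(a) For $\epsilon\le1/\kappa$, SGD with $\eta=\epsilon/(2\ell^2)$ satisfies*

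$$\mathbf E\,\tau_\epsilon\le5\lceil8\ell^2D^2/\epsilon^2\rceil\exp(\kappa\ell^2D^2/\epsilon).$$

*(b) If $K$ is $\lambda$-binding, SGD with the schedule (3) and $\mu=\lambda/(2+\kappa\lambda D^2)$ satisfies*

$$\mathbf E\,\tau_\epsilon=\tilde O(\epsilon^{-2-\kappa\ell^2/\mu}).$$

**Discussion.** Part (b) has the same form as the guarantee of Daneshmand et al.: it is polynomial in $1/\epsilon$ and free of $d$. Its target is a global minimizer, and the price is a degree that depends on $\varphi$, $R$ and $\lambda$.

Inequality (6) is a global version of CNC. Expanding it to second order around $\mathbf u=\mathbf w$ at an interior point gives

$$\kappa\,\mathbf E\langle\nabla f_{\mathbf z}(\mathbf w),\mathbf v\rangle^2\ge-\mathbf v^\top\nabla^2f(\mathbf w)\,\mathbf v.$$

So the noise along a negative eigenvector is at least proportional to the magnitude of the eigenvalue, in line with the trend they measured.

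Lemma 2 also covers regression with one neuron, $f_{\mathbf z}=\frac12(\sigma(\mathbf w^\top\mathbf x)-y)^2$, for bounded data and $\sigma\in C^2$ with $\sigma'>0$. Indeed,

$$\sigma'^2+(\sigma-y)\sigma''\ge-\frac{(\sigma-y)^2\sigma''^2}{4\sigma'^2},$$

so (5) holds with $\kappa_0=\max\sigma''^2/(4\sigma'^4)$ over the relevant range. This problem can have exponentially many local minima (Auer et al., 1995).

## 6 Deep Networks and Policy Gradients

Daneshmand et al. supported their condition for sigmoid networks by experiments. A guarantee from every initial point needs something that breaks symmetry, since identical hidden units receive identical stochastic gradients. We show that dropout (Srivastava et al., 2014) does this.

Consider a fully connected network without biases:

$$\mathbf h^0=\mathbf x,\qquad\mathbf h^i=\boldsymbol\xi^i\odot\sigma(W^i\mathbf h^{i-1})\quad(1\le i\le H),\qquad N=W^{H+1}\mathbf h^H\in\mathbb R.$$

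The mask entries are i.i.d. Bernoulli$(q)$ with $0<q<1$, independent of the data. A sample is $\mathbf z=(\mathbf x,y,\boldsymbol\xi)$ with $\|\mathbf x\|\le1$ and $y=\pm1$. Its loss is $f_{\mathbf z}=\varphi(yN)$, so $f$ is the dropout risk. All layers are trained, and $K$ lies in the Euclidean ball of radius $R$.

**Assumption 4.** The functions $\sigma,\varphi$ are $C^2$, with $\sigma'>0$, $\sigma(0)\ne0$ and $\varphi'<0$. Each of the two blank examples $(\mathbf x,y)=(\mathbf 0,\pm1)$ has probability at least $p_0>0$.

Sigmoid or softplus units with the logistic or sigmoid loss meet the first requirement.

**Theorem 4.** *Under Assumption 4, the following hold from every initial point.*

*(a) There is a constant $C$, depending only on $H$, the hidden widths, $R$, $q$, $\sigma$ and $\varphi$, such that for $\epsilon\le1$, SGD with a suitable constant step size $\eta=\Theta(\epsilon)$ satisfies*

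$$\mathbf E\,\tau_\epsilon\le\exp\Big(\frac C{\epsilon^2}\log\frac1{p_0\epsilon}\Big).$$

*(b) If $K$ is $\lambda$-binding, the stochastic gradients are strongly $(\kappa,\mu)$-CGD, where $\kappa,\mu$ depend only on the quantities above, $p_0$ and $\lambda$. Hence SGD with the schedule (3) satisfies $\mathbf E\,\tau_\epsilon\le\mathrm{poly}(1/\epsilon)$, uniformly over input dimensions and data distributions.*

**Discussion.** The theorem needs neither over-parameterization nor realizability. Blank examples can be mixed into any data stream with probability $\epsilon$. This changes $f$ by $O(\epsilon)$ uniformly on $K$, so part (a) gives $\exp(O(\epsilon^{-2}\log\epsilon^{-1}))$ steps for an arbitrary distribution. Ordinary input dropout also produces blank examples when both labels occur, but then $\log(1/p_0)$ can be of order $d$.

**Policy gradients.** Consider a finite, possibly partially observed decision process of horizon $H$. Let the policy be $\pi_{\mathbf w}(u\mid o)\propto e^{\langle\mathbf w,\phi(o,u)\rangle}$ with $\|\phi\|\le1$, and let $p_{\mathbf w}$ be the law of a trajectory. Assume that the return $G$ lies in $\{0\}\cup[1,G_{\max}]$. This includes success indicators and, after a shift, all bounded returns. REINFORCE (Williams, 1992) is (2) with $f=-\mathbf E_{p_{\mathbf w}}G$ and $\mathbf g=-G\,\nabla\log p_{\mathbf w}$.

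**Proposition 1.** *REINFORCE satisfies the bound of Theorem 3(a) with $\kappa=1$, $\ell=2HG_{\max}$ and $D=\operatorname{diam}K$.*

Thus it visits a near-optimal policy of its class without the approximation and coverage conditions used for polynomial bounds (Agarwal et al., 2021).

## 7 Lower Bounds

**Arbitrary algorithms.** Allow a randomized algorithm to query points of $K$ adaptively. Each query returns $f$ and $\nabla f$, together with $f_{\mathbf z}$ and $\nabla f_{\mathbf z}$ for a fresh sample.

**Theorem 5.** *Fix $\kappa,\ell,R>0$, $D=2R$ and $\epsilon\le1/(12\kappa)$. Let $K$ be the ball of radius $R$ in $\mathbb R^k$, with $k\ge1$ as specified below. Suppose an algorithm makes $n$ queries and returns an $\epsilon$-optimal point with probability at least $1/2$ on every instance that satisfies Assumption 2 and the stated condition.*

*(a) For $(\kappa,\epsilon/2)$-CGD at level $\epsilon$, with $k=\lfloor\kappa\ell^2R^2/(768\epsilon)\rfloor$, we have $n+1\ge2^{k-1}$.*

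*(b) For strong $(\kappa,\mu)$-CGD, with $\kappa\mu D^2\le\frac12$ and $k=\lfloor\kappa\ell^2/(16\mu)\rfloor$, we have $n+1\ge\frac12\big(\mu R^2/(12\epsilon)\big)^{k/2}$.*

So the exponent $\kappa\ell^2D^2/\epsilon$ and the degree $\kappa\ell^2/\mu$ are both necessary, up to absolute constants. The order $1/\epsilon$ is also necessary for half-spaces given as an explicit data set.

**Proposition 2.** *Assume the randomized Gap Exponential Time Hypothesis. No algorithm finds an $\epsilon$-optimal point in the setting of Theorem 3(a) in time $2^{o(1/\epsilon)}$ times a polynomial in the input size. This holds even for the sigmoid loss, with $K$ a box and $R=\sqrt2$.*

**Isotropic noise.** Consider perturbed gradient descent,

$$\mathbf w_{t+1}=\Pi_K(\mathbf w_t-\eta_t\nabla f(\mathbf w_t)+r_t\boldsymbol\zeta_t),\qquad\mathbf w_1=\mathbf 0,\tag{7}$$

where $\boldsymbol\zeta_t$ is uniform on the unit sphere. The values $\eta_t\in[0,40]$ and $r_t\ge0$ may be chosen by any randomized adaptive rule before $\boldsymbol\zeta_t$ is drawn. This includes Gaussian noise with any annealing schedule.

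**Theorem 6.** *There is a half-space problem with the sigmoid loss and two data points, on the ball of radius $40$ in $\mathbb R^d$, for which every method of the form (7) satisfies*

$$\Pr(\tau_{0.1}\le T)\le3Te^{-d/51200}.$$

By Theorem 3, SGD solves the same problem in an expected number of steps bounded independently of $d$. The separation uses the norm constraint: isotropic noise spends the available norm on irrelevant directions.

## 8 Conclusion

For half-spaces, the property of the loss that aligns stochastic gradients with negative curvature also aligns them with the direction to a global minimizer. This turns the regret bounds of convex optimization into dimension-free global hitting times, and the argument extends to deep networks with dropout.

The guarantees concern hitting times rather than the last iterate. Their constants can grow exponentially with $R$ and with the size of the hidden layers, so they do not predict practical training times. We do not know whether the exponent $\epsilon^{-2}$ in Theorem 4(a) is sharp, or whether the blank examples can be removed.

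## References

- Agarwal, Kakade, Lee, Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.
- Auer, Herbster, Warmuth. Exponentially many local minima for single neurons. *NIPS*, 1995.
- Avriel. r-convex functions. *Mathematical Programming*, 1972.
- Azizian, Iutzeler, Malick, Mertikopoulos. The global convergence time of stochastic gradient descent in non-convex landscapes. arXiv:2503.16398, 2025.
- Daneshmand, Kohler, Lucchi, Hofmann. Escaping saddles with stochastic gradients. *ICML*, 2018.
- Diakonikolas, Kane, Manurangsi. The complexity of adversarially robust proper learning of halfspaces with agnostic noise. arXiv:2007.15220, 2020.
- Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.
- Fang, Lin, Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.
- Frei, Cao, Gu. Agnostic learning of a single neuron with gradient descent. *NeurIPS*, 2020.
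- Ge, Huang, Jin, Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*, 2015.
- Gallant. Perceptron-based learning algorithms. *IEEE Trans. Neural Networks*, 1990.
- Hazan, Agarwal, Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- Jin, Ge, Netrapalli, Kakade, Jordan. How to escape saddle points efficiently. *ICML*, 2017.
- Kleinberg, Li, Yuan. An alternative view: when does SGD escape local minima? *ICML*, 2018.
- Manurangsi, Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
- Muzellec, Sato, Massias, Suzuki. Dimension-free convergence rates for gradient Langevin dynamics in RKHS. *COLT*, 2022.
- Ozgul, Herman, Kim, Sureshbabu, Chakrabarti. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769, 2026.
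- Papadimitriou, Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.
- Qiu, Ma, Milzarek, Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness. arXiv:2608.03001, 2026.
- Raginsky, Rakhlin, Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics. *COLT*, 2017.
- Srivastava, Hinton, Krizhevsky, Sutskever, Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. *JMLR*, 2014.
- Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.
- Zhang, Lee, Wainwright, Jordan. Learning halfspaces and neural networks with random initialization. arXiv:1511.07948, 2015.
- Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# Appendix

## A Preliminaries

We write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. By Jensen's inequality, $\Lambda_\kappa$ is non-decreasing in $\kappa$.

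**One step of SGD.** Let $\rho_t=\|\mathbf w_t-\mathbf w^*\|$. Projection onto $K$ does not increase the distance to $\mathbf w^*$, so $\rho_{t+1}^2\le\rho_t^2-2\eta_tX_t+\eta_t^2\ell^2$. Equivalently,

$$X_t\le\frac{\rho_t^2-\rho_{t+1}^2}{2\eta_t}+\frac{\eta_t\ell^2}2.\tag{8}$$

**Lemma 3.** *(i) If $\mathbf Ee^{\kappa X(\mathbf w)}\ge1+\kappa(f(\mathbf w)-f^*)$ on $K$ and $\kappa\epsilon\le1$, then $(\kappa,\epsilon/2)$-CGD holds at level $\epsilon$.*

*(ii) If $\mathbf Ee^{\kappa X(\mathbf w)}\ge1+\frac{\kappa\nu}2\|\mathbf w-\mathbf w^*\|^2$ on $K$ for some $\nu>0$, then strong $(\kappa,\mu)$-CGD holds with $\mu=\nu/(2+\kappa\nu D^2)$.*

*Proof.* Use $\log(1+u)\ge u/(1+u)$. For (i), take $u=\kappa\epsilon\le1$. For (ii), take $u=\frac{\kappa\nu}2\|\mathbf w-\mathbf w^*\|^2\le\frac{\kappa\nu}2D^2$. ∎

## B SGD analysis

### B.1 Proof of Lemma 1

Let $\kappa'=\kappa+1/B$. Since $\Lambda_{\kappa'}\ge\Lambda_\kappa$, the hypothesis also holds for $\Lambda_{\kappa'}$. Define

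$$M=\prod_{t=1}^T\exp\Big(\kappa'\,\mathbf 1\{t<\tau\}\big(X_t-\Lambda_{\kappa'}(\mathbf w_t)\big)\Big).$$

The event $\{t<\tau\}$ is determined by $\mathbf w_1,\dots,\mathbf w_t$, hence before the $t$-th sample is drawn. Each factor therefore has conditional mean one, and $\mathbf EM=1$.

Apply the hypothesis with $n=\min(\tau-1,T)$. It gives $M\le e^{\kappa'B}=e^{\kappa B+1}$ on every path. On $\{\tau>T\}$ it gives $M\le e^{\kappa'(B-Tb)}\le e^{-\kappa'B}\le e^{-1}$. Thus

$$1\le e^{\kappa B+1}\Pr(\tau\le T)+e^{-1}.$$

The claim follows because $(1-e^{-1})e^{-1}>1/5$. ∎

Suppose the hypothesis holds from every initial point and the step sizes have period $T$. Then each block of $T$ steps succeeds with conditional probability at least $\frac15e^{-\kappa B}$, so

$$\mathbf E\,\tau\le5Te^{\kappa B}.\tag{9}$$

### B.2 Proof of Theorem 1

Summing (8) with $\eta=a/\ell^2$ gives

$$\sum_{t=1}^nX_t\le\frac{\ell^2D^2}{2a}+\frac{na}2.$$

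For $t<\tau_\epsilon$ we have $\Lambda_\kappa(\mathbf w_t)\ge a$. So Lemma 1 applies with $B=\ell^2D^2/(2a)$, $b=a/2$ and $T=\lceil2\ell^2D^2/a^2\rceil$. Now use (9). ∎

### B.3 Proof of Theorem 2

Let $\tau$ be the first time that $\rho_t\le\epsilon/\ell$. For $n\le T$, inequality (8) gives

$$\sum_{t=1}^n\Big(X_t-\frac\mu2\rho_t^2\Big)\le\frac\mu2\sum_{t=1}^n\big((t-1)\rho_t^2-t\rho_{t+1}^2\big)+\sum_{t=1}^n\frac{\ell^2}{2\mu t}\le\frac{\ell^2}{2\mu}\log(eT)=:B.$$

For $t<\tau$, strong CGD gives

$$\Lambda_\kappa(\mathbf w_t)-\frac\mu2\rho_t^2\ge\frac\mu2\rho_t^2\ge\frac{\mu\epsilon^2}{2\ell^2}=:b.$$

The choice of $T$ ensures $Tb\ge2B$, so (9) gives the stated bound. Finally, $f$ is $\ell$-Lipschitz on $K$, so $\tau_\epsilon\le\tau$. ∎

## C Analysis of Learning Half-spaces

### C.1 Proof of Lemma 2

Let $A=\kappa/\kappa_0=4+4\log(1+\kappa_0\ell D)$. Fix $\mathbf z$ and put

$$x=\kappa_0\langle\nabla f_{\mathbf z}(\mathbf w),\mathbf w-\mathbf u\rangle,\qquad s=\kappa_0(f_{\mathbf z}(\mathbf w)-f_{\mathbf z}(\mathbf u)),\qquad s'=\kappa_0\langle\nabla f_{\mathbf z}(\mathbf u),\mathbf w-\mathbf u\rangle.$$

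It suffices to show $e^{Ax}\ge1+Av$ for $v\in\{s,s'\}$ and then take expectations. In both cases $v\le\kappa_0\ell D$. We may assume $v>-1/A$, since otherwise the right side is not positive.

By (5), $e^{\kappa_0f_{\mathbf z}}$ is convex on $K$. Its tangent inequalities at $\mathbf w$ and at $\mathbf u$ read $e^{-s}\ge1-x$ and $e^s\ge1+s'$. Also $e^s\ge1+s$. Hence, for either value of $v$,

$$x\ge1-e^{-s}\ge\frac v{1+v}.$$

It remains to check that

$$\psi(v):=\frac{Av}{1+v}-\log(1+Av)\ge0.$$

We have $\psi(0)=0$, and $\psi'(v)$ has the sign of $v(A-2-v)$. As $A\ge4$, this settles the range $-1/A<v\le2$. For $2<v\le\kappa_0\ell D$,

$$\log(1+Av)\le\log A+\log(1+v)\le\frac Ae+\frac A4<\frac{2A}3\le\frac{Av}{1+v}.\qquad∎$$

### C.2 Proof of Theorem 3

Grönwall's inequality and Assumption 3 give $|\varphi'(s)|\le e^{c|s-s'|}|\varphi'(s')|$ for all $s,s'$. Since $\varphi$ is not constant, $\varphi'(0)\ne0$. For $|s|\le R$,

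$$e^{-cR}|\varphi'(0)|\le|\varphi'(s)|\le e^{cR}|\varphi'(0)|=\ell.$$

Thus Assumption 2 holds, and $-\varphi''\le c|\varphi'|\le\kappa_0\varphi'^2$ on $[-R,R]$. Because $\nabla f_{\mathbf z}=\varphi'\mathbf z$ and $\nabla^2f_{\mathbf z}=\varphi''\mathbf z\mathbf z^\top$, condition (5) follows.

Apply (6) with $\mathbf u=\mathbf w^*$. The first term in the maximum, Lemma 3(i) and Theorem 1 give (a). The second term, inequality (4), Lemma 3(ii) and Theorem 2 give (b). ∎

## D Analysis of Deep Networks and Policy Gradients

Below, $C$ denotes constants that may change between lines and depend only on $H$, the hidden widths, $R$, $q$, $\sigma$ and $\varphi$. Since $\|\mathbf x\|\le1$, all pre-activations and the output are bounded by $C$ and are $C$-Lipschitz in the weights on $K$. In particular, Assumption 2 holds with $\ell\le C$, and all values of $\sigma'$ and $|\varphi'|$ that occur lie in $[1/C,C]$.

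Fix $\mathbf w\in K$. Put $\Delta=\mathbf w^*-\mathbf w$, $r=\|\Delta\|$, and

$$Y_s=-\frac d{ds}f_{\mathbf z}(\mathbf w+s\Delta),\qquad0\le s\le1.$$

Then $Y_0=X(\mathbf w)=:X$. Let $S_0$ be the largest value of $X_+$ over the two blank examples and all masks, and let $S=\max(S_0,\mathbf EX_+)$.

### D.1 Slopes along the segment to the optimum

**Lemma 4.** *For all $s\in[0,1]$,*

$$\mathbf EY_s\le CS\qquad\text{and}\qquad\mathbf EY_s\le\mathbf EX+Cr\,(S+\mathbf E|X|).$$

*Proof.*

**Part 1: Path expansion.** Regard the whole input as a single unit in layer $0$, and the output as a unit in layer $H+1$. A *path* chooses one unit in each of the layers $i,i+1,\dots,H+1$, for some $0\le i\le H$. It is an *input path* if $i=0$, and an *inner path* otherwise.

Let $m_\pi(s)$ be the entry of $\Delta$ on the first edge of $\pi$, multiplied by the entries of $\mathbf w+s\Delta$ on its other edges. For an input path entering unit $j$, the first factor is $(\Delta^1\mathbf x)_j$, where $\Delta^1$ is the first-layer block of $\Delta$. The chain rule gives

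$$Y_s=y\sum_\pi\gamma_\pi(s)\,m_\pi(s).\tag{10}$$

Here $\gamma_\pi(s)$ is the product of the following factors, evaluated at $\mathbf w+s\Delta$:

- $|\varphi'(yN)|$;
- the masked activation of the first unit of $\pi$, replaced by $1$ for an input path;
- the factor $\xi\,\sigma'(\text{pre-activation})$ of each later hidden unit on $\pi$.

Hence $|\gamma_\pi(s)|\le C$ and $|\gamma_\pi(s)-\gamma_\pi(0)|\le Cr$. For input paths, $\gamma_\pi(s)\ge0$.

Write $m_\pi=m_\pi(0)$, and let $\bar m$ be the maximum of $|m_\pi|$ over inner paths. This number does not depend on the sample. Telescope the product in $m_\pi(s)-m_\pi$ so that each term has the following form: one non-initial edge carries $s\Delta$, later edges carry $\mathbf w$, and earlier non-initial edges carry $\mathbf w+s\Delta$. Each term then contains $m_{\pi'}$ for an inner path $\pi'$, as well as the first factor of $m_\pi$, which has size at most $r$. Therefore

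$$|m_\pi(s)-m_\pi|\le Cr\bar m.\tag{11}$$

**Part 2: Inner paths.** Fix an inner path $\pi$. Take $\mathbf x=\mathbf 0$ and the mask that keeps exactly the hidden units of $\pi$. In (10) at $s=0$, only $\pi$ and its terminal subpaths contribute. The first unit of $\pi$ has pre-activation zero, so $\sigma(0)\ne0$ gives $|\gamma_\pi(0)|\ge1/C$.

The label enters the sum in (10) only through the common positive factor $|\varphi'(yN)|$. Thus one of the two labels makes $X\ge0$, and for that label $|X|\le S_0$. It follows that

$$|m_\pi|\le CS_0+C\sum_{\pi'}|m_{\pi'}|,$$

where $\pi'$ ranges over the proper terminal subpaths of $\pi$. Induction on the length gives

$$\bar m\le CS.\tag{12}$$

**Part 3: Input paths.** Fix an input path $\pi$ and the mask that keeps exactly its hidden units. By (10) and (12), every $(\mathbf x,y)$ satisfies $|X-\gamma_\pi(0)\,y\,m_\pi|\le CS$, with $\gamma_\pi(0)\ge1/C$. This mask has probability at least $1/C$ and is independent of $(\mathbf x,y)$. Hence

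$$\mathbf E(y\,m_\pi)_+\le CS,\qquad\mathbf E|m_\pi|\le C(S+\mathbf E|X|).\tag{13}$$

**Part 4: Conclusion.** For an arbitrary sample, (10), (11) and $r\le2R$ give

$$Y_s\le C\bar m+C\sum_{\text{input }\pi}(y\,m_\pi)_+,\qquad|Y_s-Y_0|\le Cr\Big(\bar m+\sum_{\text{input }\pi}|m_\pi|\Big).$$

Take expectations and use (12) and (13). ∎

### D.2 Proof of Theorem 4

**Part (a).** By Lemma 4, $f(\mathbf w)-f^*=\int_0^1\mathbf EY_s\,ds\le C_0S$ for a constant $C_0$. If $f(\mathbf w)>f^*+\epsilon$, then $S\ge4a$, where $a=\epsilon/(4C_0)$.

If $S_0\ge4a$, then $\Pr(X\ge2a)\ge p_0/C$. If $\mathbf EX_+\ge4a$, then $X\le\ell D$ gives $\Pr(X\ge2a)\ge2a/(\ell D)$. In both cases,

$$\Pr(X\ge2a)\ge p:=p_0\epsilon/C,$$

with $C\ge1$. For $\kappa=a^{-1}\log(1/p)$ we obtain $\Lambda_\kappa(\mathbf w)\ge2a-\kappa^{-1}\log(1/p)=a$. Theorem 1 now gives the claim.

**Part (b).** Let $u=\mathbf EX_+$ and

$$Q=\mathbf EY_1=\langle\nabla f(\mathbf w^*),\mathbf w-\mathbf w^*\rangle\ge\tfrac\lambda2r^2.$$

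Since $S\le Cu/p_0$, Lemma 4 provides a constant $C_1$, which also depends on $p_0$, such that

$$Q\le C_1u,\qquad Q\le\mathbf EX+C_1r\,\mathbf E|X|=(1-C_1r)\,\mathbf EX+2C_1ru.$$

If $C_1r\le\frac12$, the second inequality and $Q\ge0$ give $\mathbf EX\ge Q-4C_1ru$.

If $C_1r>\frac12$, the first inequality gives $u\ge\lambda/(8C_1^3)$. Since $|X|$ and $|Y_1|$ are at most $\ell r$, we get

$$\mathbf EX\ge Q-2\ell r\ge Q-16\ell C_1^3\lambda^{-1}ru.$$

Thus, in both cases, $\mathbf EX\ge\frac\lambda2r^2-C_2ru$ with $C_2=\max(4C_1,16\ell C_1^3/\lambda)$.

Set $\kappa=2C_2^2/\lambda$. Using $e^v\ge1+v+\frac12v_+^2$ and $\mathbf EX_+^2\ge u^2$, and then minimizing over $u$,

$$\mathbf Ee^{\kappa X}\ge1+\kappa\Big(\frac\lambda2r^2-C_2ru+\frac\kappa2u^2\Big)\ge1+\frac{\kappa\lambda}4r^2.$$

Lemma 3(ii) with $\nu=\lambda/2$, followed by Theorem 2, completes the proof. ∎

### D.3 Proof of Proposition 1

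For each trajectory, $\log p_{\mathbf w}$ is concave in $\mathbf w$ and its gradient has norm at most $2H$. Let $L=p_{\mathbf w^*}/p_{\mathbf w}$. Concavity gives

$$X=G\,\langle\nabla\log p_{\mathbf w},\mathbf w^*-\mathbf w\rangle\ge G\log L.$$

Since $G=0$ or $G\ge1$, Bernoulli's inequality yields $e^X\ge L^G\ge1+G(L-1)$. Taking expectations under $p_{\mathbf w}$ gives $\mathbf Ee^X\ge1+f(\mathbf w)-f^*$. Apply Lemma 3(i) and Theorem 1, whose proofs use only the conditional law of $\mathbf g$. ∎

## E Analysis of the Lower Bounds

### E.1 Proof of Theorem 5

We use the standard method of hiding one well among many disjoint locations. Let

$$\nu=\frac{\kappa\ell^2}{4k},\qquad\rho=\sqrt{12\epsilon/\nu},\qquad\beta(s)=1-(1-s/3)_+^3.$$

For $\mathbf v\in K$, define

$$F_{\mathbf v}(\mathbf w)=2\epsilon\,\beta\Big(\frac{\nu\|\mathbf w-\mathbf v\|^2}{4\epsilon}\Big),\qquad f_{\mathbf z}(\mathbf w)=F_{\mathbf v}(\mathbf w)+\frac\ell2\langle\mathbf z,\mathbf w\rangle,$$

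with $\mathbf z$ uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_k\}$. Then $f=F_{\mathbf v}$, $\mathbf w^*=\mathbf v$ and $f^*=0$. Outside the open ball of radius $\rho$ about $\mathbf v$, we have $f=2\epsilon$ and $\nabla f=0$.

**The instances are admissible.** Since $0\le\beta'\le1$ on $[0,\infty)$, we have $f\le\frac\nu2\|\mathbf w-\mathbf v\|^2$ and $\|\nabla f\|\le\nu\rho=\ell\sqrt{3\kappa\epsilon/k}\le\ell/2$. So Assumption 2 holds. Moreover $\langle\nabla f(\mathbf w),\mathbf w-\mathbf v\rangle\ge0$, and hence

$$\mathbf Ee^{\kappa X}\ge\frac1k\sum_{i=1}^k\cosh\Big(\frac{\kappa\ell}2(w_i-v_i)\Big)\ge1+\frac{\kappa\nu}2\|\mathbf w-\mathbf v\|^2\ge1+\kappa f(\mathbf w).$$

Lemma 3(i) gives the condition in (a). In case (b), $\nu\ge4\mu$ and $\kappa\mu D^2\le\frac12$ imply $\nu/(2+\kappa\nu D^2)\ge\mu$, so Lemma 3(ii) gives the condition there.

**The well is hard to find.** By volume comparison, a maximal $2\rho$-separated set $V\subset K$ has

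$$|V|\ge\Big(\frac R{2\rho}\Big)^k=\Big(\frac{\nu R^2}{48\epsilon}\Big)^{k/2}.$$

Fix the algorithm's randomness and the samples, and run it with $F_{\mathbf v}$ replaced by the constant $2\epsilon$. Its queries and output meet at most $n+1$ of the disjoint open $\rho$-balls centered in $V$. For every other $\mathbf v\in V$, the run on $F_{\mathbf v}$ is identical and fails. Averaging over $\mathbf v$ and the randomness gives $n+1\ge|V|/2$.

In case (a), $\nu R^2/(48\epsilon)\ge4$. In case (b), it is at least $\mu R^2/(12\epsilon)$. ∎

### E.2 Proof of Proposition 2

Randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3-CNF formulas with $n$ variables and, without loss of generality, $O(n)$ clauses. It asserts that no randomized $2^{o(n)}$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates a fixed positive fraction of the clauses. By the linear-size reductions of Papadimitriou and Yannakakis (1991), there is then a $\delta>0$ such that the maximum fraction of edges cut in a $k$-vertex graph cannot be approximated within $\delta$ in time $2^{o(k)}$.

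Given a graph with $k\ge4$ vertices and edge set $\mathcal E$, let $K=\{1\}\times[-k^{-1/2},k^{-1/2}]^k$, with coordinates indexed from $0$. Let

$$\mathbf z=\tfrac12\big(-\mathbf e_0\pm(\mathbf e_i-\mathbf e_j)\big)$$

for a uniformly random edge $ij$ and sign. For the sigmoid loss,

$$f(\mathbf w)=\frac1{|\mathcal E|}\sum_{ij\in\mathcal E}\chi\Big(\frac{w_i-w_j}2\Big),\qquad\chi(u)=\frac{\varphi(-\frac12+u)+\varphi(-\frac12-u)}2.$$

Since $\varphi''<0$ on $(-\infty,0)$, the function $f$ is concave on $K$. Any point can therefore be rounded to a vertex, one coordinate at a time, without increasing $f$.

At a vertex, $f$ equals $\chi(0)$ minus $\theta$ times the fraction of edges cut, where $\theta=\chi(0)-\chi(k^{-1/2})=\Theta(1/k)$. Accuracy $\epsilon=\delta\theta=\Theta(1/k)$ therefore solves the cut problem. ∎

### E.3 Proof of Theorem 6

**The instance.** Let $\mathbf z=\mathbf e_1$ with probability $1/5$, and $\mathbf z=-\mathbf e_1/8$ otherwise. Writing $\mathbf w=(s,\mathbf v)$ with $s\in\mathbb R$, we have

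$$f(\mathbf w)=F(s)=\tfrac12-\tfrac1{10}\tanh(s/2)+\tfrac25\tanh(s/16).$$

Direct computation shows that $F'<0$ on $[-1,1]$ and that $F'\le1/40$ everywhere. Also $F\ge0.4$ on $[-1,\infty)$, while $F(-40)<0.25$. Hence $\tau_{0.1}\ge\tau$, where $\tau$ is the first time that $s<-1$.

**The potential.** Put $\delta=1/3200$, $\theta=\delta d/8$ and

$$U(\mathbf w)=s_-^2-\delta\|\mathbf v\|^2.$$

On $K$, the inequality $s<-1$ implies $U\ge1/2$. We follow $U$ through one update from a point of $K$ with $s\ge-1$.

*Gradient step.* This step increases $s$ on $[-1,1]$, and leaves $s$ positive if $s>1$. It fixes $\mathbf v$, so it does not increase $U$. Afterwards, $s_-\le1$ and $\|\mathbf v\|\le40$.

*Noise step.* Let $\mathbf b=(s_-,\delta\mathbf v)$, so that $\|\mathbf b\|^2\le2$. Write $\zeta^{(1)}$ for the first coordinate of $\boldsymbol\zeta$. Since $(s+r\zeta^{(1)})_-\le|s_--r\zeta^{(1)}|$,

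$$U(\mathbf w+r\boldsymbol\zeta)\le U(\mathbf w)-2r\langle\mathbf b,\boldsymbol\zeta\rangle+r^2\big((1+\delta)(\zeta^{(1)})^2-\delta\big).$$

Call $\boldsymbol\zeta$ *typical* if $(\zeta^{(1)})^2\le\delta/4$. The last term is then at most $-\delta r^2/2$. The uniform law on the sphere satisfies $\mathbf Ee^{\langle\mathbf a,\boldsymbol\zeta\rangle}\le e^{\|\mathbf a\|^2/(2d)}$ for all $\mathbf a$. Hence $\boldsymbol\zeta$ is atypical with probability at most $2e^{-\delta d/8}$, and

$$\mathbf E\big[e^{\theta U(\mathbf w+r\boldsymbol\zeta)}\,\mathbf 1\{\text{typical}\}\big]\le e^{\theta U(\mathbf w)}\,e^{4\theta^2r^2/d-\theta\delta r^2/2}=e^{\theta U(\mathbf w)}.$$

*Projection.* This step multiplies $U$ by a number in $(0,1]$, so it increases $e^{\theta U}$ by at most $1$.

**Probabilistic bound.** Let $V_t$ be $e^{\theta U(\mathbf w_{\min(t,\tau)})}$ times the indicator that $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_{t-1}$ are all typical. Then $V_1=1$, and the three steps above give $\mathbf EV_{t+1}\le\mathbf EV_t+1$. Markov's inequality and a union bound yield

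$$\Pr(\tau\le T)\le Te^{-\theta/2}+2Te^{-\delta d/8}\le3Te^{-d/51200}.\qquad∎$$
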